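# Bordered Realization: A Parametric Adamjan–Arov–Krein Theorem for Operator Conditioning in State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Operator conditioning lets a context, such as a diffusion timestep, set the matrices of a state space model (SSM). At one fixed context, the Adamjan–Arov–Krein (AAK) theorem says that the best $n$-state approximation of a Markov parameter sequence has Hankel-norm error $\sigma_{n+1}$. It does not say whether one continuous adapter can reach this error at all contexts, and its formulas degenerate where singular values cross. We prove the parametric theorem. For every continuous family of compact Hankel operators over a compact context set, a continuous $N$-state linear SSM with a dense contractive recurrence beats a given error tolerance if and only if an unstructured continuous rank-$N$ factorization does. No spectral gap or constant order is assumed. With $m$ inputs, $p$ outputs and a $d$-dimensional context set, it follows that $\min\{n+d,\ n\min(m,p)\}$ states achieve error $\sigma_{n+1}(c)+\varepsilon$ at every context $c$. Over the reals this count is optimal in the worst case. On an interval, $n$ states suffice. For bounded Lipschitz families on a cube with bounded memory length, $n+2d$ states achieve the same error with a Chebyshev adapter of polynomially bounded degree. For complex single-input systems, $n+d$ states suffice even with a diagonal recurrence, and this is optimal when $d\le n-\log_2(n+1)$. The proof attaches auxiliary states to the system so as to open a spectral gap at every context simultaneously.

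## 1 Introduction

State space models mix a sequence through a linear recurrence, whose behavior is recorded by its Markov parameter sequence [2, 3, 4]. Omer, Wong and Zhao [1] condition such a model by letting an adapter generate the recurrence matrices from a context. Their method, MaRK, yields a family of Markov sequences with a common Lyapunov certificate, and it performs best with a Chebyshev adapter. Its recovery guarantee assumes that the target family is already generated by an adapter. The approximation question behind the method remains: which families of operators can an adapter generate, to what accuracy, and with how many states?

Two classical theories answer parts of this question. **Hankel-norm approximation** [5, 6] determines the optimal error for a single system. However, the optimal approximant can jump at a multiple singular value [8], and state coordinates chosen separately at each context need not fit together. **Realization theory for families** [10, 11] explains the second difficulty through vector bundles, for exact realization at constant order. Neither covers a family of high or infinite order whose dominant modes cross, appear and disappear. The same issue is known as the coherent basis problem in Linear Parameter Varying (LPV) modeling [12, 13], and it arises in parametric model reduction [14]. For parametric reduction there are lower bounds from frozen singular values [15], optimization methods [16] and necessary optimality conditions [17]. We know of no theorem that identifies the attainable error.

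We give such a theorem in the Hankel norm. The classical AAK theorem says that requiring a low-rank approximation to be a recurrence costs nothing. We show that this stays true when the approximation must depend continuously on a context. The only remaining cost is topological, and we compute its worst case.

The construction, which we call **bordered realization**, adds $N$ auxiliary states and couples them to the dominant singular directions. The enlarged system has exactly $N$ generalized Hankel singular values above the tolerance at every context. Glover's formulas then apply without singularities, and the auxiliary coordinates supply a global state basis.

**Contributions.**

(i) **Parametric AAK Theorem:** For continuous families of compact Hankel operators on a compact context set, stable continuous SSMs with dense recurrences are exactly as accurate as unstructured continuous factorizations of the same size (Theorem 2.1).

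(ii) **Exact State Count:** The pointwise optimal $n$-state error is approached with $\min\{n+d,\ n\min(m,p)\}$ states, and with $n$ states on an interval. The first count is optimal over the reals for all $n,d,m,p$ (Theorem 4.1).

(iii) **Adapters of Polynomial Degree:** For bounded Lipschitz targets on a cube with bounded memory length, the degree, weights and inverse stability margin are polynomially bounded, with no gap assumption (Theorem 4.2).

(iv) **Diagonal Recurrences:** For complex single-input targets, $n+d$ diagonal states suffice. They can be necessary when $d\le n-\log_2(n+1)$, although $n$ dense states are enough (Theorem 4.3).

## 2 Linear Parameter Varying (LPV) Foundation

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Contexts range over a nonempty compact set $\mathcal C$ in a Euclidean space. Its dimension means its covering dimension, which is the usual dimension for manifolds and polyhedra. Norms of matrices are operator norms, and $n,N\ge1$.

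A **target** is a family of Markov sequences $h_k(c)\in\mathbb F^{p\times m}$, $k\ge0$, whose Hankel operator

$$\Gamma(c)=[h_{i+j}(c)]_{i,j\ge0}:\ \ell^2(\mathbb F^m)\to\ell^2(\mathbb F^p)$$

is compact and norm-continuous in $c$. This holds, for example, if each $h_k$ is continuous and $\sum_k\sup_c\|h_k(c)\|<\infty$. The operator $\Gamma(c)$ maps past inputs to future outputs. Its singular values are $\sigma_1(c)\ge\sigma_2(c)\ge\cdots$, and its rank is the order of the frozen system.

An **$N$-state adapter** assigns to each context a discretized recurrence

$$x_{t+1}=A(c)x_t+B(c)u_t,\qquad y_t=C(c)x_t,\qquad x_t\in\mathbb F^N, \tag{1}$$

where $A(c)$ has spectral radius below one. A skip term can be copied from the target, so we omit it. The adapter's Hankel operator is

$$\widehat\Gamma(c)=\mathcal O(c)\mathcal R(c),\qquad \mathcal O=\operatorname{col}(CA^i)_{i\ge0},\qquad \mathcal R=\operatorname{row}(A^jB)_{j\ge0}. \tag{2}$$

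Its **error** at $c$ is $\|\Gamma(c)-\widehat\Gamma(c)\|$. The adapter is **certified** if it is continuous and $\|A(c)\|<1$ everywhere. By compactness, a certified adapter satisfies $A^*A-I\preceq-\epsilon I$ for some $\epsilon>0$. This is the stability certificate with $P=I$ used in [1].

A **tolerance** is a continuous function $\gamma:\mathcal C\to(0,\infty)$. The **essential subspace** $E(c)$ is the span of the right singular vectors of $\Gamma(c)$ with singular value at least $\gamma(c)$. Its dimension may jump as $c$ moves.

### 2.1 The Parametric AAK Theorem

**Theorem 2.1 (Parametric AAK).** *For every target, tolerance and $N$, the following are equivalent.*

*(a) Some certified $N$-state adapter has error less than $\gamma(c)$ at every $c$.*

*(b) There are an $N$-state adapter, not necessarily continuous, and numbers $r>0$, $\kappa<1$ such that $\|\Gamma(c)-\mathcal O(c')\mathcal R(c)\|\le\kappa\gamma(c)$ whenever $|c-c'|<r$.*

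*(c) There are norm-continuous operators $U(c):\mathbb F^N\to\ell^2(\mathbb F^p)$ and $V(c):\ell^2(\mathbb F^m)\to\mathbb F^N$ with $\|\Gamma(c)-U(c)V(c)\|<\gamma(c)$ at every $c$.*

*(d) There is a norm-continuous operator $\Omega(c):\ell^2(\mathbb F^m)\to\mathbb F^N$ that is injective on $E(c)$ at every $c$.*

*When these conditions hold, the adapter in (a) can be chosen with entries polynomial in $c$. Alternatively, if $\sigma_{n+1}<\gamma$ everywhere, it can be chosen with $\operatorname{rank}\widehat\Gamma(c)\le n$ everywhere.*

*Proof sketch.* The implications (a)⇒(b)⇒(c)⇒(d) use compactness and a partition of unity. The content is (d)⇒(a), which is the construction of §3. Appendix B.2 gives the full proof. ∎

When $\mathcal C$ is a point, (d) says $\sigma_{N+1}<\gamma$, and we recover the suboptimal form of the classical theorem.

**Remark (Why Continuity Is Needed).** The operator $\mathcal O(c')\mathcal R(c)$ is the past-to-future map of (1) when the context switches from $c$ to $c'$ and the state is kept. Condition (b) therefore says that the model survives one small change of context. Lookup tables and hard routing gain nothing over continuous adapters under this requirement.

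## 3 Method

Dividing $\Gamma$ by $\gamma$, we normalize the tolerance to one. We write $Q=\Gamma^*\Gamma$ and suppress the context.

### 3.1 From a Sketch to a Border

For $\eta\in(0,1)$, let $E_\eta$ be the spectral subspace of $Q$ for $[1-\eta,\infty)$. Suppose that $\|\Omega x\|\ge\tau\|x\|$ on $E_\eta$, with $\tau>0$. Define

$$Z=\big(Q-(1-\eta)I\big)_+,\qquad W=\frac{\Omega Z}{\tau\sqrt\eta}, \tag{3}$$

where $(\cdot)_+$ is the positive part. Unlike a spectral projector, $Z$ is continuous through crossings. Its range lies in $E_\eta$, so $W^*W\succeq Z^2/\eta$. Since $Q\preceq(1-\eta)I+Z$ and $z-z^2/\eta\le\eta/4$ for real $z$,

$$Q-W^*W\preceq(1-\eta/2)I. \tag{4}$$

### 3.2 The Bordered System

Assume for now that $h_k=0$ for $k\ge T$. Put $M=mT$, and regard $Q$ as an $M\times M$ matrix. Fix constants $\mu\in(0,1]$ and $\Lambda\ge\max(2,T,1/\mu)$. For $W\in\mathbb F^{N\times M}$, call $(\Gamma,W)$ **admissible** if

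$$\|\Gamma\|\le\Lambda,\qquad\|W\|\le\Lambda,\qquad Q-W^*W\preceq(1-\mu)I. \tag{5}$$

Let $S$ be the block down-shift on $\mathbb F^M$, let $B_0$ be the inclusion of the first block, and let $C_0=[h_0,\dots,h_{T-1}]$. Then $h_k=C_0S^kB_0$. We pass to continuous time by the Cayley transform:

$$R_0=(I+S)^{-1},\qquad A_1=I-2R_0,\qquad B_1=\sqrt2R_0B_0,\qquad C_1=\sqrt2C_0R_0. \tag{6}$$

Set $\theta=\mu/(4T)$, $\alpha=4T^2\Lambda^2/\theta$, and

$$P_0=\tfrac12\sum_{k<T}S^{*k}(I+S)^*(I+S)S^k,\qquad Y=Q+\theta P_0.$$

Now attach $N$ auxiliary states:

$$\mathbf A=\begin{bmatrix}A_1&0\\0&-I\end{bmatrix},\quad
\mathbf B=\begin{bmatrix}B_1\\0\end{bmatrix},\quad
\mathbf C=\begin{bmatrix}C_1&0\end{bmatrix},\quad
\mathbf X=\begin{bmatrix}I&0\\0&\alpha I\end{bmatrix},\quad
\mathbf Y=\begin{bmatrix}Y&W^*\\W&(\alpha+1)I\end{bmatrix}. \tag{7}$$

The new states do not change the transfer function. They are coupled to the system only through $\mathbf Y$, which plays the role of an observability Gramian. The matrix $\mathbf X$ plays the role of an inverse reachability Gramian.

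### 3.3 Extracting the Recurrence

Define

$$J=\mathbf Y-\mathbf X,\qquad K=\mathbf Y\mathbf A+\mathbf A^*\mathbf X,\qquad F=J^{-1}K. \tag{8}$$

The pencil $sJ-K$ is the descriptor form of Glover's solution [6, 7]. We use it with Lyapunov inequalities in place of equations, as in generalized-Gramian model reduction [20]. Without the border, $J$ is singular whenever a generalized singular value meets the tolerance. With the border, (5) keeps it invertible.

Let $\Pi$ be the spectral projector of $F$ for the open left half-plane, and let $\iota:\mathbb F^N\to\mathbb F^{M+N}$ be the inclusion of the auxiliary coordinates. Put

$$G=\iota^*\Pi^*J\Pi\iota,\qquad\Xi=\Pi\iota\,G^{-1/2},$$

$$F_s=\Xi^*K\Xi,\qquad B_s=\Xi^*J\Pi J^{-1}\mathbf Y\mathbf B,\qquad C_s=\mathbf C\Xi. \tag{9}$$

The output is the inverse Cayley transform

$$A=(I+F_s)(I-F_s)^{-1},\qquad B=\sqrt2(I-F_s)^{-1}B_s,\qquad C=\sqrt2\,C_s(I-F_s)^{-1}. \tag{10}$$

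**Proposition 3.1 (Bordered realization).** *For admissible $(\Gamma,W)$, formulas (6)–(10) define an $N$-state system over $\mathbb F$ with the following properties. All implied constants are absolute.*

*(i) $\|\Gamma-\widehat\Gamma\|\le1$.*

*(ii) $\operatorname{rank}\widehat\Gamma\le\operatorname{rank}W$.*

*(iii) $\|A\|\le1-\Lambda^{-O(1)}$ and $\|B\|,\|C\|\le\Lambda^{O(1)}$. The map $(\Gamma,W)\mapsto(A,B,C)$ is $\Lambda^{O(1)}$-Lipschitz on the admissible set.*

*Proof sketch.* A Schur complement shows that $J$ has exactly $N$ positive eigenvalues and no kernel. Since $K+K^*\prec0$, the stable subspace of $F$ has dimension $N$, and the auxiliary coordinates project isomorphically onto it. The error bound follows by completing a square on the imaginary axis. See Appendix B.1. ∎

## 4 Analysis

### 4.1 The Exact Number of States

Write

$$\nu=\min\{n+d,\ n\min(m,p)\}.$$

**Theorem 4.1 (State count).**

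*(i) Suppose $\dim\mathcal C\le d$ and $\sigma_{n+1}(c)<\gamma(c)$ everywhere. Then a certified $\nu$-state adapter has error less than $\gamma(c)$ and $\operatorname{rank}\widehat\Gamma(c)\le n$ at every $c$. If $\mathcal C$ is an interval, $n$ states suffice.*

*(ii) Let $\mathbb F=\mathbb R$. For all $n,m,p\ge1$, $d\ge0$ and $\varepsilon\in(0,1)$, there is a target of order $n$ on a compact manifold of dimension at most $d$ with the following properties. It satisfies $\|\Gamma(c)\|\le1+\varepsilon$, and every continuous adapter with fewer than $\nu$ states has error at least $1-\varepsilon$ at some context.*

*Proof sketch.* For (i), we verify condition (d) of Theorem 2.1. After a piecewise linear approximation, a generic constant matrix with $n+d$ rows works. The resulting approximant has order at most $n$, so its first $n$ block rows also work. For (ii), each of $n$ fixed poles receives a residue that twists over a projective space. See Appendix B.3. ∎

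Taking $\gamma=\sigma_{n+1}+\varepsilon$ gives the pointwise optimal $n$-state error up to $\varepsilon$. For $N>d$, the infimum $e_N$ of the worst-case error over certified $N$-state adapters therefore satisfies

$$\max_c\sigma_{N+1}(c)\ \le\ e_N\ \le\ \max_c\sigma_{N-d+1}(c).$$

The left inequality is an equality, for every $N$, if the context is a timestep in an interval or if the system has one input or one output. In part (ii), by contrast, a model with one state too few does essentially no better than the zero model.

**Remark (Other Error Measures).** The Frobenius error of the Markov sequence, used in [1], is at most $\sqrt{\min(m,p)}$ times the Hankel error. The adapter in (i) also satisfies

$$\sum_k\|h_k(c)-C(c)A(c)^kB(c)\|\le4n\gamma(c)+2\sum_{i>n}\sigma_i(c),$$

which bounds the $H_\infty$ error as well. Indeed, the block diagonal and superdiagonal of $\Gamma-\widehat\Gamma$ show that the left side is at most twice its nuclear norm. The first $2n$ singular values of $\Gamma-\widehat\Gamma$ are at most $\gamma$, and its $(n+i)$-th is at most $\sigma_i$.

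### 4.2 The Degree of a Chebyshev Adapter

Continuity alone does not bound the size of an adapter. The next result does, however close the singular values come to each other.

**Theorem 4.2 (Polynomial degree).** *Let $\mathcal C=[0,1]^d$ with $d\ge1$, and suppose that*

$$\|\Gamma(c)\|\le1,\qquad\|\Gamma(c)-\Gamma(c')\|\le L|c-c'|_\infty,\qquad\sum_kk\|h_k(c)\|\le T_*.$$

*For $\varepsilon\in(0,1)$, put $\Lambda_0=n+d+m+L+T_*+1/\varepsilon$. Let $N=n$ if $d=1$, and $N=n+2d$ otherwise. There are an absolute constant $\beta$ and a certified $N$-state adapter such that:*

- *its error is at most $\sigma_{n+1}(c)+\varepsilon$ at every $c$;*
- *its entries are polynomials of degree at most $\Lambda_0^\beta$ in each coordinate;*
- *$\|A(c)\|\le1-\Lambda_0^{-\beta}$ and $\|B(c)\|,\|C(c)\|\le\Lambda_0^\beta$.*

*The same holds for $N=n+d$ with $\beta d$ in place of $\beta$.*

*Proof sketch.* On an interval, we interpolate aligned singular frames to obtain $\Omega$. On a cube, one Gaussian matrix serves all contexts. Proposition 3.1 gives a Lipschitz adapter, which we approximate by polynomials. See Appendix B.4. ∎

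For dense recurrences, this justifies the design principle of [1] that an operator varying regularly with the timestep can be represented by a polynomial adapter.

### 4.3 Diagonal Recurrences

Many SSMs give each channel its own diagonal recurrence [3]. The adapter must then output a list of poles, and poles can exchange places as the context moves around a loop. Let $s(n)\le\log_2(n+1)$ be the number of ones in the binary expansion of $n$.

**Theorem 4.3 (Diagonal state count).** *Let $\mathbb F=\mathbb C$ and $m=1$.*

*(i) Suppose $\dim\mathcal C\le d$ and $\sigma_{n+1}<\gamma$ everywhere. Then a certified adapter with diagonal $A(c)$ and $n+\min(d,2n)$ states has error less than $\gamma(c)$ at every $c$.*

*(ii) If $0\le d\le n-s(n)$, there are a scalar target of order $n$ on a compact $d$-dimensional polyhedron and an $\varepsilon>0$ such that no continuous diagonal adapter with fewer than $n+d$ states has error below $\varepsilon$ everywhere.*

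*Proof sketch.* Theorem 4.1 gives a dense $n$-state adapter. We assign its poles to diagonal states continuously, using a connectivity lemma for matroids. The lower bound comes from the cohomology of the braid group. See Appendix B.5. ∎

## 5 Conclusion

In the Hankel norm, a linear operator-conditioned SSM with a dense recurrence is as accurate as any continuous factorization of the same size. Stability, the recurrent structure and singular value crossings add no error. Making the choices consistently across contexts costs at most one state per context dimension, and it costs nothing for a scalar timestep. The construction is explicit and has polynomial bounds under the assumptions of Theorem 4.2. Appendix A.3 lists the cases that remain open.

## References

[1] S. I. Omer, G. Y. Wong, X. Zhao. MaRK: Markov-adapted recurrent kernels for dynamic operator conditioning in state space models. arXiv:2610.09092, 2026.

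[2] A. Gu, K. Goel, C. Ré. Efficiently modeling long sequences with structured state spaces. ICLR, 2022.

[3] A. Gu, A. Gupta, K. Goel, C. Ré. On the parameterization and initialization of diagonal state space models. NeurIPS, 2022.

[4] S. Hwang et al. Hydra: Bidirectional state space models through generalized matrix mixers. NeurIPS, 2024.

[5] V. M. Adamjan, D. Z. Arov, M. G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR Sbornik* 15, 1971.

[6] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control* 39, 1984.

[7] M. G. Safonov, R. Y. Chiang, D. J. N. Limebeer. Optimal Hankel model reduction for nonminimal systems. *IEEE Trans. Automat. Control* 35, 1990.

[8] E. Hayashi, L. N. Trefethen, M. H. Gutknecht. The CF table. *Constr. Approx.* 6, 1990.

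[9] P. Dewilde, A.-J. van der Veen. *Time-Varying Systems and Computations.* Kluwer, 1998.

[10] M. Hazewinkel. Moduli and canonical forms for linear dynamical systems II: The topological case. *Math. Systems Theory* 10, 1977.

[11] E. D. Sontag. An introduction to the stabilization problem for parametrized families of linear systems. *Contemp. Math.* 47, 1985.

[12] R. Tóth. *Modeling and Identification of Linear Parameter-Varying Systems.* Springer, 2010.

[13] Z. Alkhoury, M. Petreczky, G. Mercère. Comparing global input-output behavior of frozen-equivalent LPV state-space models. arXiv:1703.03679, 2017.

[14] P. Benner, S. Gugercin, K. Willcox. A survey of projection-based model reduction methods for parametric dynamical systems. *SIAM Review* 57, 2015.

[15] B. Unger, S. Gugercin. Kolmogorov $n$-widths for linear dynamical systems. arXiv:1806.09880, 2018.

[16] P. Schwerdtner, M. Schaller. Structured optimization-based model order reduction for parametric systems. arXiv:2209.05101, 2022.

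[17] P. Mlinarić, P. Benner, S. Gugercin. Interpolatory necessary optimality conditions for reduced-order modeling of parametric linear time-invariant systems. arXiv:2401.10047, 2024.

[18] D. Kressner, H. Y. Lam. Randomized low-rank approximation of parameter-dependent matrices. arXiv:2302.12761, 2023.

[19] R. Jenkinson Alvarez. Prediction is not a sufficient memory state. arXiv:2610.13881, 2026.

[20] C. L. Beck, J. Doyle, K. Glover. Model reduction of multidimensional and uncertain systems. *IEEE Trans. Automat. Control* 41, 1996.

[21] C. Davis, W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7, 1970.

[22] J. Milnor, J. Stasheff. *Characteristic Classes.* Princeton, 1974.

[23] D. B. Fuks. Cohomologies of the braid groups mod 2. *Funct. Anal. Appl.* 4, 1970.

[24] S. Smale. On the topology of algorithms, I. *J. Complexity* 3, 1987.

[25] I. Bárány, S. B. Shlosman, A. Szűcs. On a topological generalization of a theorem of Tverberg. *J. London Math. Soc.* 23, 1981.

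## A Discussions

### A.1 Notation Summary

| Symbol | Meaning |
|---|---|
| $\mathcal C,\ d$ | context set and a bound on its dimension |
| $m,\ p,\ n,\ N$ | inputs, outputs, comparison order, adapter states |
| $\Gamma,\ \widehat\Gamma,\ Q$ | target and adapter Hankel operators; $Q=\Gamma^*\Gamma$ |
| $\gamma,\ E(c)$ | tolerance and essential subspace |
| $\Omega,\ W$ | sketch and border |
| $J,\ K,\ \Pi,\ \Xi$ | bordered pencil, stable projector, state basis |

### A.2 Scope of Contribution

The new ingredient is the border (7), together with the equivalence that it proves. The formulas applied to the bordered system are those of [6, 7], and we reprove what we need. The time-varying AAK theory of [9] treats one prescribed schedule. Here the matrices are functions of the current context alone.

Bundle obstructions to continuous realization are classical [10, 11]. A Borsuk–Ulam obstruction for rank-one contextual maps appears in [19]. Theorem 4.1(ii) is an argument of this kind, and its role is to show that the new upper bound is exact.

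Using one Gaussian sketch for all parameters is an idea of Kressner and Lam [18], who obtain unstructured approximations within a factor of optimal. The use of braid cohomology in Theorem 4.3(ii) follows Smale [24]. For the free matroid, Lemma B.7 is, up to homotopy, the connectivity lemma of [25].

### A.3 Limitations and Future Directions

The results concern one linear layer and the existence of an adapter. We make no claim about training or language modeling quality. The upper bounds use dense or complex diagonal recurrences. They do not cover the real diagonal, bounded-shift parameterization of [1], although the lower bound of Theorem 4.1(ii) applies to every continuous real adapter.

The count $\nu$ is a worst case over context sets, and we do not determine the worst case for cubes of dimension above one. The exponent in Theorem 4.2 is not optimized, and the number of polynomial coefficients grows exponentially with $d$. The exact diagonal count remains open for several inputs and for $d>n-s(n)$. Exact analogues for the $H_2$ and $H_\infty$ norms are also open.

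## B Proofs

### B.1 Proof of Bordered Realization (Proposition 3.1)

**Lemma B.1 (Lyapunov inequalities).** *For admissible data,*

$$\mathbf A^*\mathbf X+\mathbf X\mathbf A+\mathbf X\mathbf B\mathbf B^*\mathbf X\preceq0,\qquad
\mathbf A^*\mathbf Y+\mathbf Y\mathbf A+\mathbf C^*\mathbf C\preceq-\tfrac\theta2I. \tag{11}$$

*Moreover, $J$ has $N$ positive and $M$ negative eigenvalues.*

*Proof.* We have $SS^*+B_0B_0^*=I$ and $A_1=(S-I)R_0$. Hence

$$A_1+A_1^*+B_1B_1^*=2R_0(SS^*-I+B_0B_0^*)R_0^*=0.$$

The first matrix in (11) is therefore $\operatorname{diag}(0,-2\alpha I)$.

For Hermitian $P$, expansion gives $A_1^*P+PA_1=2R_0^*(S^*PS-P)R_0$. We also have

$$Q-S^*QS=C_0^*C_0,\qquad P_0-S^*P_0S=\tfrac12(I+S)^*(I+S).$$

Thus $A_1^*Y+YA_1+C_1^*C_1=-\theta I$, and the second matrix in (11) equals

$$\begin{bmatrix}-\theta I&(A_1-I)^*W^*\\W(A_1-I)&-2(\alpha+1)I\end{bmatrix}.$$

Since $\|R_0\|\le T$, we have $\|W(A_1-I)\|\le2T\Lambda$. On a vector $(x,v)$, the cross term is at most $\frac\theta2\|x\|^2+2\alpha\|v\|^2$. This proves (11).

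Finally,

$$J=\begin{bmatrix}Y-I&W^*\\W&I\end{bmatrix}.$$

Since $P_0\preceq2TI$, condition (5) shows that the Schur complement satisfies $Y-I-W^*W\preceq-\frac\mu2I$. This gives the inertia. ∎

**Lemma B.2 (A global state basis).** *The matrix $F$ has no imaginary eigenvalue. Its stable subspace has dimension $N$, the matrix $G$ is positive definite, and the columns of $\Xi$ are a basis of this subspace with $\Xi^*J\Xi=I$. The stable part of $\mathbf C(sJ-K)^{-1}\mathbf Y\mathbf B$ is $C_s(sI-F_s)^{-1}B_s$.*

*Proof.* Adding the inequalities in (11) gives

$$JF+F^*J=K+K^*\preceq-\tfrac\theta2I. \tag{12}$$

Testing (12) on an eigenvector excludes imaginary eigenvalues. For $x$ in the stable subspace, integration along $e^{tF}x$ gives

$$x^*Jx\ge\frac\theta2\int_0^\infty\|e^{tF}x\|^2dt\ge\frac{\theta}{4\|F\|}\|x\|^2. \tag{13}$$

Integrating backward shows that $J$ is negative definite on the antistable subspace $\ker\Pi$. By Lemma B.1, the two subspaces have dimensions $N$ and $M$.

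Let $v\in\mathbb F^N$ be a unit vector and put $x=\Pi\iota v$. Since $\iota v-x\in\ker\Pi$ and $\iota^*J\iota=I$,

$$0\ge(\iota v-x)^*J(\iota v-x)\ge1-2\|J\|\|x\|.$$

Together with (13), this gives

$$G\succeq\frac{\theta}{16\|F\|\|J\|^2}I. \tag{14}$$

So $\Xi$ is a basis as claimed, and $\Xi\Xi^*J$ is the identity on the stable subspace. Therefore $F\Xi=\Xi F_s$ and $\Pi J^{-1}\mathbf Y\mathbf B=\Xi B_s$. These identities give the stable part. For real data, $\Pi$ and all the other matrices are real. ∎

**Lemma B.3 (Error bound).** *For every $s\in i\mathbb R$,*

$$\big\|\mathbf C(sI-\mathbf A)^{-1}\mathbf B-\mathbf C(sJ-K)^{-1}\mathbf Y\mathbf B\big\|\le1.$$

*Proof.* The only eigenvalue of $\mathbf A$ is $-1$, so both inverses exist. Given $u$, solve $(sI-\mathbf A)x=\mathbf Bu$ and $(sJ-K)\hat x=\mathbf Y\mathbf Bu$, and put $e=x-\hat x$. Since $s$ is imaginary,

$$sJ-K=\mathbf Y(sI-\mathbf A)+(sI-\mathbf A)^*\mathbf X.$$

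It follows that $\mathbf Y(sI-\mathbf A)e=(sI-\mathbf A)^*\mathbf X\hat x$. Multiply by $e^*$ and take twice the real part. By (11), the left side becomes

$$-e^*(\mathbf A^*\mathbf Y+\mathbf Y\mathbf A)e\ge\|\mathbf Ce\|^2.$$

Using $(sI-\mathbf A)e=\mathbf Bu-(sI-\mathbf A)\hat x$, the right side becomes

$$2\operatorname{Re}u^*\mathbf B^*\mathbf X\hat x+\hat x^*(\mathbf A^*\mathbf X+\mathbf X\mathbf A)\hat x
\le2\operatorname{Re}u^*\mathbf B^*\mathbf X\hat x-\|\mathbf B^*\mathbf X\hat x\|^2\le\|u\|^2.$$

Hence $\|\mathbf Ce\|\le\|u\|$. ∎

**Proof of (i).** With $z=(1+s)/(1-s)$, direct substitution gives

$$C_0(zI-S)^{-1}B_0=C_1(sI-A_1)^{-1}B_1+\text{constant}.$$

The same identity relates $(A,B,C)$ to $(F_s,B_s,C_s)$. The antistable part in Lemma B.2, viewed as a function of $z$, is analytic near the closed unit disc. By Lemma B.3, the matrices $h_k-CA^kB$ are therefore the coefficients of $z^{-k-1}$ in a function bounded by one on the unit circle. Their Hankel operator is a compression of multiplication by that function, so it has norm at most one.

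**Proof of (ii).** Let $r=\operatorname{rank}W$. After an orthogonal or unitary change of the auxiliary coordinates, the last $N-r$ rows of $W$ vanish. These coordinates then decouple in $J$ and $K$, and $\mathbf C$ vanishes on them. The transfer function is thus the one obtained with $r$ auxiliary states. By the dimension count in Lemma B.2, its stable part has order at most $r$.

**Proof of (iii).** Call a function of the admissible data *controlled* if its norm and Lipschitz constant are $\Lambda^{O(1)}$. Sums and products of controlled functions are controlled. So is an inverse whose norm is $\Lambda^{O(1)}$.

The matrices in (6) and (7) are controlled, and so are $J$ and $K$. Block inversion and the Schur complement bound in Lemma B.1 show that $J^{-1}$ and $F$ are controlled. For imaginary $s$, (12) shows that the Hermitian part of $sJ-K$ is at least $\theta I/4$. Hence

$$\|(sI-F)^{-1}\|\le4\|J\|/\theta.$$

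Write $\Pi$ as the integral of the resolvent around a left half-disc whose radius, $\Lambda^{O(1)}$, exceeds $\|F\|+1$ for all admissible data. The resolvent identity shows that $\Pi$ is controlled.

The inverse square root is $\frac12g^{-3/2}$-Lipschitz on matrices bounded below by $gI$. By (14), $\Xi$, $F_s$, $B_s$ and $C_s$ are controlled. Since $\Xi^*J\Xi=I$, (12) gives

$$F_s+F_s^*\preceq-\frac{\theta}{2\|J\|}I.$$

In particular $\|(I-F_s)^{-1}\|\le1$, so $A$, $B$ and $C$ are controlled. Finally,

$$I-A^*A=-2(I-F_s^*)^{-1}(F_s+F_s^*)(I-F_s)^{-1}\succeq\frac{\theta}{\|J\|(1+\|F_s\|)^2}I.$$

This is the stated stability margin. ∎

### B.2 Proof of the Parametric AAK Theorem (Theorem 2.1)

**Lemma B.4 (Finite memory).** *Let $\Gamma_T$ be the Hankel operator of $(1-k/T)_+h_k$. The linear map $\Gamma\mapsto\Gamma_T$ is a contraction. For every target, $\Gamma_T(c)\to\Gamma(c)$ uniformly in $c$.*

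*Proof.* Complexify if necessary, and let $D_\omega=\operatorname{diag}(e^{ij\omega}I)_{j\ge0}$. Then $\Gamma_T$ is the average of $D_\omega\Gamma D_\omega$ against the Fejér kernel, so the map is a contraction. For compact $\Gamma$, the integrand is norm-continuous in $\omega$, so $\Gamma_T\to\Gamma$. Pointwise convergence of contractions is uniform on the compact set $\Gamma(\mathcal C)$. ∎

**(a)⇒(b).** The series defining $\mathcal O$ and $\mathcal R$ converge uniformly, so both operators are continuous. Compactness gives $r$ and $\kappa$.

**(b)⇒(c).** Cover $\mathcal C$ by finitely many balls of radius less than $r/2$, with centers $c_j\in\mathcal C$. Choose them so small that

$$\|\Gamma(c)-\Gamma(c_j)\|+\kappa\gamma(c_j)<\gamma(c)$$

on the $j$-th ball. For a subordinate partition of unity $(\varphi_j)$, set

$$U(c)=\sum_l\varphi_l(c)\mathcal O(c_l),\qquad V(c)=\sum_j\varphi_j(c)\mathcal R(c_j).$$

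Then $U(c)V(c)$ is a convex combination of operators $\mathcal O(c_l)\mathcal R(c_j)$ with $|c_l-c_j|<r$. Each is at distance less than $\gamma(c)$ from $\Gamma(c)$.

**(c)⇒(d).** Take $\Omega=V$. A nonzero $x\in E(c)$ satisfies $\|\Gamma x\|\ge\gamma\|x\|$, whereas $Vx=0$ would give $\|\Gamma x\|<\gamma\|x\|$.

**(d)⇒(a).** Normalize $\gamma=1$. Multiplying $C(c)$ by $\gamma(c)$ at the end undoes this.

We first show that there are $\eta,\tau>0$ with $\|\Omega(c)x\|\ge\tau\|x\|$ on $E_\eta(c)$ for all $c$. Otherwise there are $c_j\to c$, $\eta_j\to0$ and unit vectors $x_j\in E_{\eta_j}(c_j)$ with $\Omega(c_j)x_j\to0$. For large $j$, we can write $x_j=Q(c_j)y_j$ with $\|y_j\|\le2$. Since $Q(c_j)\to Q(c)$ and $Q(c)$ is compact, a subsequence of $x_j$ converges to a unit vector $x$. Also $\|(I-Q(c_j))_+x_j\|\le\eta_j$, so $(I-Q(c))_+x=0$. Thus $x\in E(c)$ and $\Omega(c)x=0$, contradicting (d).

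Define the continuous border $W(c)$ by (3). Choose $\kappa<1$ with $\kappa^2=(1-\eta/3)/(1-\eta/4)$. By Lemma B.4, choose $T$ so that, uniformly in $c$,

$$\|\Gamma-\Gamma_T\|<1-\kappa,\qquad\|Q-\Gamma_T^*\Gamma_T\|\le\eta/6.$$

Let $W_T$ be the restriction of $W$ to the first $T$ blocks. By (4), the pair $(\Gamma_T/\kappa,\,W_T/\kappa)$ is admissible at every context, with $\mu=\eta/4$ and one sufficiently large $\Lambda$. Apply Proposition 3.1 and multiply the resulting $C$ by $\kappa$. The adapter is certified, and its error is less than $\kappa+(1-\kappa)=1$.

If $\sigma_{n+1}<1$ everywhere, decrease $\eta$ at the start so that $\sigma_{n+1}^2\le1-\eta$. Then $\operatorname{rank}W\le n$, and Proposition 3.1(ii) gives the rank statement. Finally, (a) is preserved by small uniform perturbations of the adapter. The Stone–Weierstrass theorem therefore gives polynomial entries. ∎

### B.3 Proof of the State Count (Theorem 4.1)

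We use the following form of the Davis–Kahan theorem [21]. Let $P$ and $P'$ be orthogonal projectors onto invariant subspaces of bounded self-adjoint operators $Q$ and $Q'$. If the spectra on these subspaces lie in $[b,\infty)$ and $(-\infty,a]$ respectively, with $a<b$, then

$$\|P'P\|\le\|Q-Q'\|/(b-a). \tag{15}$$

**Lemma B.5 (Sketches on an interval).** *Let $Q(c)$, $c\in[0,1]$, be continuous, compact and positive semidefinite on a space of dimension at least $n$. Suppose that at most $n$ eigenvalues exceed $a$, where $0\le a<b$. There is a continuous $\Omega(c)$ with $n$ rows such that $\|\Omega(c)\|\le1$ and $\|\Omega(c)x\|\ge\frac12\|x\|$ on the spectral subspace of $Q(c)$ for $[b,\infty)$. If $Q$ is $L_Q$-Lipschitz, then $\Omega$ can be taken $O(1+L_Q/(b-a))$-Lipschitz.*

*Proof.* Choose a uniform grid $(c_j)$ such that $Q$ varies by at most $(b-a)/4$ on each cell. Let $V_j$ be an isometry from $\mathbb F^n$ onto the span of $n$ leading eigenvectors of $Q(c_j)$. By polar decomposition, we may successively change the bases so that $V_j^*V_{j+1}\succeq0$. Let $\Omega$ interpolate the operators $V_j^*$ linearly.

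Let $c\in[c_j,c_{j+1}]$, and let $x$ be a unit vector in the stated spectral subspace. By (15), $x$ is within $1/4$ of the ranges of both $V_j$ and $V_{j+1}$. Put $u=V_j^*x$ and $v=V_{j+1}^*x$. Then $\|u\|^2,\|v\|^2\ge15/16$ and $\|u-V_j^*V_{j+1}v\|\le1/4$. Hence $\operatorname{Re}v^*u\ge-1/4$, and for $t\in[0,1]$,

$$\|(1-t)u+tv\|^2\ge\tfrac{15}{32}-\tfrac18>\tfrac14.$$

The Lipschitz constant is at most twice the number of cells. ∎

**Proof of (i).** Normalize $\gamma=1$. On an interval, Lemma B.5 with $a=\max_c\sigma_{n+1}(c)^2$ and $b=1$ gives condition (d) with $N=n$. Theorem 2.1 then applies.

*The bound $n+d$.* Choose $\delta>0$ with $\sigma_{n+1}\le1-3\delta$ everywhere, and choose $T$ with $\|\Gamma-\Gamma_T\|\le\delta/2$. Take a finite open cover of $\mathcal C$ in which each point belongs to at most $d+1$ sets, and such that $\Gamma_T$ varies by at most $\delta/2$ on each set. Its nerve $\mathcal N$ is a simplicial complex of dimension at most $d$. A partition of unity gives a map $\varphi:\mathcal C\to\mathcal N$.

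Choose a point $c_j$ in each set of the cover. In barycentric coordinates on $\mathcal N$, define

$$\Gamma'(\xi)=\sum_j\xi_j\Gamma_T(c_j).$$

Then $\|\Gamma'(\varphi(c))-\Gamma(c)\|\le\delta$. Every $\Gamma'(\xi)$ is within $\delta$ of some $\Gamma(c)$, because the sets indexed by a simplex intersect. Thus the essential subspace $E'(\xi)\subset\mathbb F^{mT}$ of $\Gamma'(\xi)$ at tolerance $1-\delta$ has dimension at most $n$.

Let $f=\dim_{\mathbb R}\mathbb F$. The pairs $(\xi,\ell)$ with $\ell$ a line in $E'(\xi)$ form a semialgebraic set of dimension at most $d+f(n-1)$. For each pair, the matrices $\Omega\in\mathbb F^{N\times mT}$ that vanish on $\ell$ have real codimension $fN$. When $N=n+d$, we have $d+f(n-1)<fN$. So the matrices that vanish on some such line form a set of positive codimension.

Any other matrix verifies (d) for the target $\Gamma'\circ\varphi$ at tolerance $1-\delta$. Theorem 2.1 gives a certified adapter with $\operatorname{rank}\widehat\Gamma\le n$ and $\|\Gamma-\widehat\Gamma\|<1$.

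*The bound $n\min(m,p)$.* Take the approximant $\widehat\Gamma$ just constructed, and let $\Omega(c)$ consist of its first $n$ block rows. At each context, $\widehat\Gamma(c)$ has a realization with at most $n$ states. By the Cayley–Hamilton theorem, $\ker\Omega(c)=\ker\widehat\Gamma(c)$. A nonzero vector $x$ in this kernel satisfies $\|\Gamma x\|<\|x\|$, so it is not in $E(c)$. Thus (d) holds with $N=np$.

For $N=nm$, apply this argument to the target $(h_k^*)$, and replace the resulting adapter by $(A^*,C^*,B^*)$.

**Proof of (ii).** Let $q=\min(m,p)$ and $d'=\nu-n=\min\{d,\ n(q-1)\}$. Write $d'=d_1+\dots+d_n$ with $0\le d_i\le q-1$, and take

$$\mathcal C=\mathbb{RP}^{d_1}\times\dots\times\mathbb{RP}^{d_n}.$$

Represent the $i$-th coordinate by a unit vector $\pm v_i\in\mathbb R^{d_i+1}$, padded with zeros to length $m$ or $p$ as needed. For fixed $\lambda_i\in(0,1)$, define

$$h_k(c)=\sum_{i=1}^n(1-\lambda_i^2)\lambda_i^k\,v_iv_i^\top.$$

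The vectors $g_i=\sqrt{1-\lambda_i^2}\,(\lambda_i^j)_{j\ge0}$ have norm one, and

$$\Gamma(c)=\sum_i(g_i\otimes v_i)(g_i\otimes v_i)^\top,\qquad
\langle g_i,g_j\rangle=\frac{\sqrt{(1-\lambda_i^2)(1-\lambda_j^2)}}{1-\lambda_i\lambda_j}.$$

If $1-\lambda_i$ decreases fast enough in $i$, all off-diagonal inner products are at most $\varepsilon/n$. Then $\Gamma(c)$ has exactly $n$ nonzero singular values, all in $[1-\varepsilon,1+\varepsilon]$. At tolerance $1-\varepsilon$, its essential subspaces form the bundle $L_1\oplus\dots\oplus L_n$, where $L_i$ is the tautological line bundle of the $i$-th factor.

A continuous $N$-state adapter with error below $1-\varepsilon$ everywhere gives (c), and hence (d). So this bundle embeds in the trivial bundle of rank $N$. Let $x_i=w_1(L_i)$. By the Whitney product formula [22], the complementary bundle has total Stiefel–Whitney class

$$\prod_i(1+x_i)^{-1}=\prod_i(1+x_i+\dots+x_i^{d_i}).$$

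Its component in degree $d'$ is $\prod_ix_i^{d_i}\ne0$. The complementary bundle has rank $N-n$, so $N-n\ge d'$. ∎

### B.4 Proof of the Degree Bound (Theorem 4.2)

Apply Lemma B.4 with $T=\max(n,\lceil4T_*/\varepsilon\rceil)$. The operator changes by at most $\sum_k(k/T)\|h_k\|\le\varepsilon/4$, and so does $\sigma_{n+1}$. The norm and Lipschitz bounds are preserved. After replacing $\varepsilon$ by $\varepsilon/2$, we may therefore assume that $h_k=0$ for $k\ge T$, with $n\le M=mT\le\Lambda_0^{O(1)}$.

Normalize by the $L$-Lipschitz tolerance $\gamma=\sigma_{n+1}+\varepsilon/2$. The normalized $\Gamma$ and $Q$ have norms and Lipschitz constants $\Lambda_0^{O(1)}$. At most $n$ eigenvalues of $Q$ exceed $a=1-\varepsilon/3$. Put $\eta=\varepsilon/6$ and $b=1-\eta$.

For $d=1$ and $N=n$, Lemma B.5 supplies a sketch with $\tau=1/2$. For the other cases we use a constant sketch.

**Lemma B.6 (One sketch for the cube).** *For $N=n+2d$, there is a matrix $\Omega\in\mathbb F^{N\times M}$ with $\|\Omega\|\le\Lambda_0^{O(1)}$ and $\|\Omega x\|\ge\tau\|x\|$ on every $E_\eta(c)$, where $\tau=\Lambda_0^{-O(1)}$. For $N=n+d$, the same holds with $\tau=\Lambda_0^{-O(d)}$.*

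*Proof.* Give $\Omega$ independent standard Gaussian real coordinates, and put $R=\sqrt{8NM}$. Markov's inequality gives $\Pr(\|\Omega\|>R)\le1/4$.

Let $V:\mathbb F^n\to\mathbb F^M$ be a fixed isometry. The smallest singular value of $\Omega V$ is at least $n^{-1/2}$ times the least distance from one column to the span of the others. Each such distance is the norm of a standard Gaussian vector with at least $j=N-n+1$ real coordinates. It is at most $t$ with probability at most $t^j$. Hence

$$\Pr\big(\sigma_{\min}(\Omega V)\le2\tau\big)\le n(2\tau\sqrt n)^j.$$

Choose $L'\ge1$, of size $\Lambda_0^{O(1)}$, such that $Q/(b-a)$ is $L'$-Lipschitz. For $\tau\le1$, choose a grid of at most $(2RL'/\tau)^d$ points that is within $\tau/(2RL')$ of every context. At each grid point, let $V$ span $n$ leading eigenvectors of $Q$.

By (15), a unit vector $x\in E_\eta(c)$ is within $\tau/(2R)\le1/4$ of the range of the nearest $V$. If $\|\Omega\|\le R$ and $\sigma_{\min}(\Omega V)>2\tau$ at all grid points, then

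$$\|\Omega x\|\ge\tfrac32\tau-\tfrac12\tau=\tau.$$

The probability that these conditions fail is at most

$$\tfrac14+n(2\tau\sqrt n)^j(2RL'/\tau)^d.$$

For $j=2d+1$, the second term equals $2n^{3/2}\tau(8nRL'\tau)^d$. It is at most $1/4$ when $\tau=(8n^{3/2}RL')^{-1}$. For $j=d+1$, it equals $2n^{3/2}\tau(4\sqrt nRL')^d$, which is at most $1/4$ for some $\tau=\Lambda_0^{-O(d)}$. ∎

Define $W$ by (3). The positive part is 1-Lipschitz in the Frobenius norm, since it is the projection onto the positive semidefinite cone. So $W$ has norm and Lipschitz constant $\Lambda_0^{O(1)}$. Apply Proposition 3.1 with $\mu=\eta/2$, and undo the normalization. We obtain a $\Lambda_0^{O(1)}$-Lipschitz adapter with the required norm bounds and error at most $\sigma_{n+1}+\varepsilon/2$.

Replace this adapter by its tensor-product Bernstein polynomial of degree $k$ in each coordinate. Its values are convex combinations of values of the original adapter, so the norm bounds are preserved. The uniform change is at most $\sqrt{d/k}$ times the Lipschitz constant.

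On the set defined by these norm bounds, $(A,B,C)\mapsto\widehat\Gamma$ is $\Lambda_0^{O(1)}$-Lipschitz. To see this, bound a Hankel norm by the sum of the norms of the Markov parameters, and use

$$\|A^j-A'^j\|\le j\rho^{j-1}\|A-A'\|\qquad\text{for }\|A\|,\|A'\|\le\rho.$$

A degree $k=\Lambda_0^{O(1)}$ therefore adds at most $\varepsilon/2$ to the error. For $N=n+d$, the same argument runs with exponents $O(d)$. ∎

### B.5 Proof of the Diagonal Count (Theorem 4.3)

Let $\mathcal G$ be a finite set, and let $\mathrm{St}$ be the star graph with leaves $\mathcal G$. For a matroid $\mathcal M$ on $\mathcal G$, let $X_N(\mathcal M)\subset\mathrm{St}^N$ be the subcomplex of tuples whose leaf coordinates include a basis of $\mathcal M$.

**Lemma B.7 (Connectivity).** *If $\mathcal M$ has rank $n\le N$, then $X_N(\mathcal M)$ is $(N-n-1)$-connected. Here $(-1)$-connected means nonempty.*

*Proof.* We use induction on $N$, allowing rank zero. If $n=0$, the space is contractible. If $N=n$, it is nonempty.

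Otherwise, let $X=X_{N-1}(\mathcal M)$, which is $(N-n-2)$-connected. The fiber over any non-leaf value of the last coordinate is $X$. Let $X_g\supset X$ be the fiber over the leaf $g$. If $g$ is a loop, then $X_g=X$. If not, then $X_g=X_{N-1}(\mathcal M/g)$, where $g$ is kept in the ground set as a loop. This matroid has rank $n-1$, so $X_g$ is $(N-n-1)$-connected.

Each pair $(X_g,X)$ is thus $(N-n-1)$-connected. Up to homotopy, $X_g$ arises from $X$ by attaching cells of dimension at least $N-n$. The space $X_N(\mathcal M)$ is homotopy equivalent to the union of the $X_g$ glued along $X$. For any non-loop $g_0$, it therefore arises from $X_{g_0}$ by attaching such cells. This preserves $(N-n-1)$-connectivity. ∎

**Proof of (i).** Since $m=1$, Theorem 4.1 gives a certified $n$-state adapter. By compactness, its error is below $\gamma-\delta$ for some $\delta>0$. Its transfer function is

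$$P_c(z)\Big/\prod_{i=1}^n(z-\zeta_i(c)).$$

Here $P_c$ is a vector polynomial of degree less than $n$ with bounded coefficients, and $|\zeta_i(c)|\le\rho<1$. The multiset $\zeta(c)$ is continuous in the matching distance.

Choose $\vartheta>0$ with $\rho+\vartheta<1$ such that moving each pole by at most $\vartheta$, with $P_c$ fixed, changes this function by less than $\delta$ on the unit circle. If the moved poles are distinct, partial fractions give a diagonal realization.

Put $d'=\min(d,2n)$, $N=n+d'$ and $\vartheta'=\vartheta/(d'+2)$. Take a finite open cover of $\mathcal C$, with each point in at most $d'+1$ sets, such that $\zeta$ varies by at most $\vartheta'$ on each set. When $d'=2n$, such a cover is obtained by pulling back a fine cover of the set of characteristic polynomials in $\mathbb C^n$. Let $\mathcal N$ be the nerve, and let $\varphi:\mathcal C\to\mathcal N$ come from a partition of unity. For each simplex $\Delta$, choose a context $c_\Delta$ in the corresponding intersection.

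Choose a finite set $\mathcal G$ in the disc of radius $\rho+\vartheta$ that has at least $n$ points within $\vartheta'$ of every point of the disc of radius $\rho$. Let $\mathcal M_\Delta$ be the transversal matroid on $\mathcal G$ in which a set is independent if it can be matched injectively to entries of $\zeta(c_\Delta)$ within distance $(\dim\Delta+1)\vartheta'$. This matroid has rank $n$.

If $\Delta'$ is a proper face of $\Delta$, then $\zeta(c_{\Delta'})$ and $\zeta(c_\Delta)$ are within $\vartheta'$. Every basis of $\mathcal M_{\Delta'}$ is then a basis of $\mathcal M_\Delta$, so

$$X_N(\mathcal M_{\Delta'})\subset X_N(\mathcal M_\Delta).$$

By Lemma B.7, these spaces are $(d'-1)$-connected. Extending over one skeleton at a time gives a continuous map $\mathcal N\to\mathrm{St}^N$ that sends each $\Delta$ into $X_N(\mathcal M_\Delta)$.

Map $\mathrm{St}$ into the disc by sending its center to $0$ and its edges to the segments ending at the points of $\mathcal G$. Composing with $\varphi$ gives continuous functions $\lambda_1(c),\dots,\lambda_N(c)$ of modulus at most $\rho+\vartheta$. At each context, $n$ of them are distinct and match $\zeta(c)$ within $(d'+2)\vartheta'=\vartheta$.

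Set $A(c)=\operatorname{diag}(\lambda_j(c))$ and $B=(1,\dots,1)^\top$. At each context, some read-out $C$ gives error less than $\gamma$. The same $C$ works in a neighborhood of that context. The error is convex in $C$, so a partition of unity gives a continuous read-out.

**Proof of (ii).** Let $\mathrm{Conf}_n$ be the space of $n$-element subsets of the open disc of radius $1/2$. Ordering the points defines a principal covering with the symmetric group $\mathfrak S_n$ as its group. We use two results of Fuks [23]:

- The dimension of $H^d(\mathrm{Conf}_n;\mathbb Z/2)$ is the number of partitions of $n$ into $n-d$ powers of two.
- The classifying map of the covering induces a surjection $H^*(B\mathfrak S_n;\mathbb Z/2)\to H^*(\mathrm{Conf}_n;\mathbb Z/2)$.

For $d\le n-s(n)$, some class of degree $d$ therefore pulls back to a nonzero class. Triangulate $\mathrm{Conf}_n$, and let $\mathcal C$ be the support of a simplicial $d$-cycle on which this class is nonzero. Define the order-$n$ target

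$$h_k(c)=\sum_{\zeta\in c}\zeta^k.$$

By compactness, there is $r>0$ such that distinct points of each $c\in\mathcal C$ are at least $2r$ apart.

Suppose that a continuous diagonal adapter with $N<n+d$ poles $\lambda_j(c)$ has error below $\varepsilon$. The polynomial $\chi_c(z)=\prod_j(z-\lambda_j(c))$ annihilates the adapter's Markov sequence. The absolute values of its coefficients sum to at most $2^N$. Each Markov parameter has error below $\varepsilon$, so

$$\Big|\sum_{\zeta\in c}\chi_c(\zeta)\zeta^k\Big|\le2^N\varepsilon\qquad(0\le k<n).$$

The inverses of these Vandermonde systems are uniformly bounded on $\mathcal C$. For sufficiently small $\varepsilon$, depending only on $n$, $d$ and $\mathcal C$, we obtain $|\chi_c(\zeta)|<r^N$ for every $\zeta\in c$. Thus each $\zeta$ is at distance less than $r$ from some $\lambda_j(c)$.

For each $\zeta\in c$, normalize the weights $(r-|\lambda_j(c)-\zeta|)_+$, $j=1,\dots,N$, to a probability vector. Different points of $c$ give vectors with disjoint supports. We obtain an $\mathfrak S_n$-equivariant map from the covering of $\mathcal C$ to the complex of $n$-tuples of probability vectors on $\{1,\dots,N\}$ with disjoint supports.

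This complex is empty if $N<n$. Otherwise it has dimension $N-n$, and $\mathfrak S_n$ permutes its cells freely. The classifying map of the covering of $\mathcal C$ then factors, up to homotopy, through a complex of dimension $N-n<d$. It vanishes on cohomology in degree $d$, contradicting the choice of $\mathcal C$. ∎
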